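# A Pointwise Converse for the Two-Hop Network with Two Decision Centers under Expected-Rate Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamad, Wigger and Sarkiss studied testing against independence over a two-hop network in which both the relay and the receiver decide and both links have *expected*-rate constraints. For finite-alphabet memoryless sources forming a Markov chain, they determined the type-II exponents region under equal type-I thresholds and gave inner bounds under unequal ones. We give a short, self-contained proof of this theorem. We assume a positive rate on the second link and, for the exact characterization, thresholds below one; the statement can fail otherwise. The new part is the converse. A martingale law of large numbers bounds the information density on each link by a single-letter function of the *realized* message length. The Cauchy–Schwarz inequality then joins the two hops, and Jensen's inequality produces the rate gain. No blowing-up lemma, modified source law, or asymptotic Markov chain is needed.

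## I. Introduction

A sensor that cannot reach its decision center reports through a relay, and the relay may have to raise an alarm of its own. Each of the two decision centers tolerates some false-alarm probability $\epsilon_i$ and wants its missed-detection probability to decay as fast as possible. When only the average communication load is limited, tolerated false alarms save bits, because the network can stay almost silent on a fraction of the observations.

Under maximum-rate constraints, Ahlswede and Csiszár [2] solved testing against independence over one link. The two-hop exponents were found in [3], and a strong converse was given in [4]. Under an expected-rate constraint, Salehkalaibar and Wigger [5] showed that the rate of a single link is effectively multiplied by $(1-\epsilon)^{-1}$. Hamad, Wigger and Sarkiss [1] proved the same for two hops when $\epsilon_1=\epsilon_2$, and gave inner bounds when $\epsilon_1\ne\epsilon_2$. Their converse combines the result of [5], a change of measure as in [6], and the blowing-up lemma. They later settled unequal thresholds and longer chains [7], [8].

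The simplest earlier converse known to us is the one of [8]–[10], which dispenses with blowing-up. It conditions the sources on being typical and accepted. This destroys both memorylessness and the Markov structure, and the proof must recover them. It estimates the entropies of the conditioned sources, shows that the required Markov chains hold asymptotically, and extracts a limiting distribution from auxiliaries of bounded cardinality.

In this paper we reprove the main theorem of [1] while keeping the original source law, so none of these repairs is needed. The usual weak converse averages certain posterior divergences over time and over source realizations. We average over time only. Each typical realization then yields its own test channel, whose Markov chain holds by construction. The result is one inequality for one link (Lemma 2), which we apply twice. Under the assumptions stated in the abstract, it also recovers the two-hop converse of [8] for unequal thresholds.

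Several ingredients are borrowed. The coding scheme is that of [1], [3], [5], arranged to cover all thresholds at once. Conditioning on the message and past source symbols is standard [2], and viewing a test channel as a mixture of posteriors is as in [11]. Applying Chebyshev's inequality to a martingale of information densities goes back to the strong converse for channels with feedback, due to Kemperman and Kesten (see [12]). The threshold bounds on likelihood ratios are those of the information-spectrum method [13]. The closest technique we know is Oohama's [14] for the one-helper problem. It uses the same posteriors, but recursively bounds tilted moment generating functions.

*Notation:* Logarithms are binary, and $\mathrm{len}(\mathsf m)$ is the length of the bit-string $\mathsf m$. The information density of a pair $(S,T)$ is the random variable $\imath(S;T)=\log\frac{P_{ST}(S,T)}{P_S(S)P_T(T)}$. For a pmf $p$ and a channel $W$, the output pmf is $pW$. Probabilities and expectations refer to the null hypothesis unless marked otherwise.

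## II. System Model

A transmitter, a relay and a receiver observe $X^n$, $Y^n$ and $Z^n$, respectively. The alphabets are finite, and we discard letters of probability zero. The triples $(X_t,Y_t,Z_t)$ are i.i.d. with law

$$P_{XY}P_{Z|Y}\ \text{ under }\mathcal H=0,\qquad P_XP_YP_Z\ \text{ under }\mathcal H=1.$$

The transmitter sends the bit-string $\mathsf M_1=\phi_1(X^n)$ to the relay, which sends the bit-string $\mathsf M_2=\phi_2(\mathsf M_1,Y^n)$ to the receiver. The relay (center 1) outputs $g_1(\mathsf M_1,Y^n)\in\{0,1\}$, and the receiver (center 2) outputs $g_2(\mathsf M_2,Z^n)\in\{0,1\}$. Let $\alpha_{i,n}$ be the probability that center $i$ outputs 1 under $\mathcal H=0$, and $\beta_{i,n}$ the probability that it outputs 0 under $\mathcal H=1$.

**Definition 1.** A pair $(\theta_1,\theta_2)$ is *achievable* if some sequence of such functions satisfies, for $i=1,2$,

$$\mathbb E[\mathrm{len}(\mathsf M_i)]\le nR_i,\qquad \limsup_{n\to\infty}\alpha_{i,n}\le\epsilon_i,\qquad \liminf_{n\to\infty}\frac1n\log\frac1{\beta_{i,n}}\ge\theta_i .$$

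The *exponents region* $\mathcal E^*(R_1,R_2,\epsilon_1,\epsilon_2)$ is the closure of the set of achievable pairs.

**Definition 2.** For $r\ge0$, let

$$\eta_1(r)=\max_{\substack{U\to X\to Y\\ I(U;X)\le r}}I(U;Y),\qquad \eta_2(r)=\max_{\substack{U\to Y\to Z\\ I(U;Y)\le r}}I(U;Z),$$

where $U$ ranges over random variables with finitely many values.

**Remark 1.** The maxima are attained, by the usual cardinality bound [15, App. C]. Each $\eta_k$ is nondecreasing, is concave by time-sharing, and satisfies $0\le\eta_k(r)\le r$ by data processing. Such a function is subadditive, so

$$\eta_k(r)\le\eta_k(r+s)\le\eta_k(r)+s,\qquad r,s\ge0. \tag{1}$$

In particular, $\eta_k$ is continuous.

## III. Coding and Decision Schemes

### A. A basic single-hop test

**Lemma 1.** Let $r\ge0$ and $\delta>0$. There are encoders $f:\mathcal X^n\to\{0,1\}^{\lfloor nr\rfloor}$ and sets $\mathcal B(\mathsf m)\subseteq\mathcal Y^n$ such that

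$$\Pr[Y^n\in\mathcal B(f(X^n))]\to1,\qquad \max_{\mathsf m}P_Y^n(\mathcal B(\mathsf m))\le2^{-n(\eta_1(r)-\delta)}. \tag{2}$$

The same holds for $(Y,Z)$ with $\eta_2$.

*Proof:* Put $\tau=\eta_1(r)-\delta$. If $\tau\le0$, take $\mathcal B(\mathsf m)=\mathcal Y^n$. Otherwise $r>0$, and by (1) there is $U\to X\to Y$ with $I(U;X)<r$ and $I(U;Y)>\tau$.

We use the covering lemma [15, Lemma 3.3] in the following form. If $I(U;X)<r$ and $\mu>0$ is small enough, there are $2^{\lfloor nr\rfloor}$ words $u^n(\mathsf m)$ and an encoder $f$ such that, with probability tending to one, the joint type of $(u^n(f(X^n)),X^n)$ is entrywise within a factor $1\pm\mu$ of $P_{UX}$. Set

$$\mathcal B(\mathsf m)=\{y^n: P_{Y|U}^n(y^n|u^n(\mathsf m))\ge2^{n\tau}P_Y^n(y^n)\}.$$

Summing the defining inequality over $\mathcal B(\mathsf m)$ gives the second claim. Now condition on any $x^n$ that is covered, say by $u^n$. The sum $\sum_t\log\frac{P_{Y|U}(Y_t|u_t)}{P_Y(Y_t)}$ has independent, uniformly bounded terms and mean $n(I(U;Y)+O(\mu))$. For small $\mu$, Chebyshev's inequality gives the first claim. ∎

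### B. Variable-length coding for all thresholds

The network operates in one of three modes, with weights

$$\pi_0=\min\{\epsilon_1,\epsilon_2\},\qquad \pi_1=1-\max\{\epsilon_1,\epsilon_2\},\qquad \pi_2=|\epsilon_1-\epsilon_2|.$$

Modes of weight zero are dropped. No center is *active* in mode 0, both are active in mode 1, and only the center with the smaller threshold is active in mode 2. The set $\mathcal J_i$ of modes in which center $i$ is active thus has total weight $1-\epsilon_i$.

Choose a rate $r_{k,j}\ge0$ for each link $k$ and mode $j$, with $r_{k,0}=0$ and

$$\pi_1r_{k,1}+\pi_2r_{k,2}\le R_k,\qquad k=1,2. \tag{3}$$

Fix $\delta\in(0,1)$, and let $(f_{k,j},\mathcal B_{k,j})$ be the test of Lemma 1 for link $k$ at rate $(1-\delta)r_{k,j}$.

Suppose first that $R_1>0$ and $X$ is not constant. Then $\max_{x^n}P_X^n(x^n)\to0$, so there is a mode selector $J=J(X^n)$ with $\Pr[J=j]\to\pi_j$.

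- *Transmitter:* It sends $\mathsf M_1=(J,f_{1,J}(X^n))$, using two bits for $J$.
- *Relay:* It computes $V_1=\mathbb 1\{Y^n\in\mathcal B_{1,J}(f_{1,J}(X^n))\}$ and sends $\mathsf M_2=(J,V_1,f_{2,J}(Y^n))$. It outputs 0 exactly when it is active and $V_1=1$.
- *Receiver:* It computes $V_2=\mathbb 1\{Z^n\in\mathcal B_{2,J}(f_{2,J}(Y^n))\}$. It outputs 0 exactly when it is active and $V_1=V_2=1$.

If $R_1=0$ or $X$ is constant, then $\eta_1(r_{1,j})=0$ in every mode. In that case the transmitter sends the empty string, and the relay sets $V_1=1$ and selects $J$ from $Y^n$. This requires $Y$ to be nonconstant. We may assume so, since otherwise every exponent bound in Theorem 1 below is zero and is attained by always outputting 0.

Appendix A shows that $\mathcal E^*$ contains all pairs with

$$\theta_1\le\min_{j\in\mathcal J_1}\eta_1(r_{1,j}),\qquad \theta_2\le\min_{j\in\mathcal J_2}\big[\eta_1(r_{1,j})+\eta_2(r_{2,j})\big]. \tag{4}$$

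## IV. Results on the Exponents Region

In the following, $U_1,U_1',U_1''$ are generated from $X$, and $U_2,U_2',U_2''$ from $Y$, through channels with finite output alphabets.

**Theorem 1** (Hamad, Wigger and Sarkiss [1]). Let $R_1\ge0$, $R_2>0$ and $\epsilon_1,\epsilon_2\in[0,1]$.

(a) If $\epsilon_1=\epsilon_2=\epsilon<1$, then $\mathcal E^*$ *equals* the set of pairs for which some $U_1,U_2$ satisfy

$$\begin{aligned}
\theta_1&\le I(U_1;Y), &\theta_2&\le I(U_1;Y)+I(U_2;Z),\\
R_1&\ge(1-\epsilon)I(U_1;X), &R_2&\ge(1-\epsilon)I(U_2;Y).
\end{aligned}$$

(b) If $\epsilon_1<\epsilon_2$, then $\mathcal E^*$ *contains* every pair for which some $U_1',U_1'',U_2'$ satisfy

$$\begin{aligned}
\theta_1&\le\min\{I(U_1';Y),I(U_1'';Y)\},\\
\theta_2&\le I(U_1';Y)+I(U_2';Z),\\
R_1&\ge(1-\epsilon_2)I(U_1';X)+(\epsilon_2-\epsilon_1)I(U_1'';X),\\
R_2&\ge(1-\epsilon_2)I(U_2';Y).
\end{aligned}$$

(c) If $\epsilon_1>\epsilon_2$, then $\mathcal E^*$ *contains* every pair for which some $U_1',U_1'',U_2',U_2''$ satisfy

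$$\begin{aligned}
\theta_1&\le I(U_1';Y),\\
\theta_2&\le\min\{I(U_1';Y)+I(U_2';Z),\ I(U_1'';Y)+I(U_2'';Z)\},\\
R_1&\ge(1-\epsilon_1)I(U_1';X)+(\epsilon_1-\epsilon_2)I(U_1'';X),\\
R_2&\ge(1-\epsilon_1)I(U_2';Y)+(\epsilon_1-\epsilon_2)I(U_2'';Y).
\end{aligned}$$

*Proof:* For achievability, apply (3)–(4) with

$$r_{1,1}=I(U_1';X),\quad r_{2,1}=I(U_2';Y),\quad r_{1,2}=I(U_1'';X),\quad r_{2,2}=I(U_2'';Y).$$

In (b), take $U_2''$ constant. In (a), take $U_k'=U_k$; mode 2 is absent. The converse to (a) is proved in Appendix B. ∎

**Remark 2.** The definitions in [1] also admit $\epsilon_1=\epsilon_2=1$ and $R_2=0$. These values must be excluded.

- If $\epsilon_1=\epsilon_2=1$, always outputting 1 gives $\beta_{i,n}=0$, so (a) is false.
- Let $R_2=0<R_1$ and $\epsilon_2<1$, and let $X,Y$ be dependent with $P_{XY}$ strictly positive. Then $\mathsf M_2$ is always empty, so $\beta_{2,n}=1-\alpha_{2,n}$ and $\theta_2\le0$. The displayed regions, however, contain pairs with $\theta_2>0$.

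If the second link may carry three extra bits, our proof covers $R_2=0$ as well.

**Remark 3.** When both thresholds are below one, the inner bounds (b) and (c) are tight [8, Theorem 2]. Appendix C derives this from the same argument. It is not needed for Theorem 1.

## V. Conclusion

For finite-alphabet Markov sources, the two-hop converse follows from a bound on single realizations. Up to negligible terms and probabilities, a center can accept the null hypothesis only when the messages actually sent are long enough to support its exponent. Center $i$ must accept with probability at least about $1-\epsilon_i$, so averaging the lengths gives the gain $(1-\epsilon_i)^{-1}$.

## Appendix A. Analysis of the Coding Scheme in Section III-B

*Type-I errors.* Center $i$ outputs 1 only if it is inactive or one of at most six fixed tests fails. The first event has probability tending to $\epsilon_i$. The second has probability tending to zero by (2).

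*Type-II errors.* Put $\tau_{k,j}=\eta_k((1-\delta)r_{k,j})-\delta$. Under $\mathcal H=1$ the three sequences are independent. By (2), the first test of mode $j$ passes with probability at most $2^{-n\tau_{1,j}}$ given $X^n$. The second passes with probability at most $2^{-n\tau_{2,j}}$ given $(X^n,Y^n)$. Hence

$$\beta_{1,n}\le\sum_{j\in\mathcal J_1}2^{-n\tau_{1,j}},\qquad \beta_{2,n}\le\sum_{j\in\mathcal J_2}2^{-n(\tau_{1,j}+\tau_{2,j})}.$$

*Rates.* If $R_k>0$, then by (3), for large $n$ and under either hypothesis,

$$\mathbb E[\mathrm{len}(\mathsf M_k)]\le3+n(1-\delta)\sum_j\Pr[J=j]\,r_{k,j}\le nR_k .$$

If $R_1=0$, then $\mathsf M_1$ is empty. For the finitely many remaining $n$, use empty messages. Letting $\delta\downarrow0$ proves (4). ∎

## Appendix B. Converse Proof to Theorem 1 when $\epsilon_1=\epsilon_2$

### A. A pointwise bound for one link

**Lemma 2.** Let $(X^n,Y^n)$ be i.i.d. $P_{XY}$. For each $n$, let $\mathsf M$ be a random bit-string with finitely many values such that $\mathsf M\to X^n\to Y^n$. Put $\ell=\mathrm{len}(\mathsf M)/n$. Then, for every $\delta>0$,

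$$\Pr\Big[\tfrac1n\,\imath(\mathsf M;Y^n)>\eta_1(\ell)+\delta\Big]\to0 .$$

*Proof:* Write $S\lesssim T$ if $\Pr[S>T+\delta]\to0$ for every $\delta>0$, and $S\approx T$ if this holds in both directions. Let $W=P_{Y|X}$, $c=\max_x\log\frac1{P_X(x)}$ and $\mathcal F_t=(\mathsf M,X^t,Y^t)$. Define the random pmfs

$$p_t(x)=\Pr[X_t=x\mid\mathsf M,X^{t-1}],\qquad q_t(y)=\Pr[Y_t=y\mid\mathsf M,Y^{t-1}].$$

The joint pmf of $\mathcal F_t$ is $P_{\mathsf MX^t}(\mathsf m,x^t)\prod_{s\le t}W(y_s|x_s)$. Given $\mathcal F_{t-1}$, therefore, $X_t$ has law $p_t$ and $Y_t$ has law $p_tW$. Consider the random time averages

$$a=\frac1n\sum_{t=1}^nD(p_t\|P_X),\qquad b=\frac1n\sum_{t=1}^nD(p_tW\|P_Y),\qquad \bar p=\frac1n\sum_{t=1}^np_t .$$

*Step 1: law of large numbers.* Suppose $\xi_t$ is a function of $\mathcal F_t$ with $\mathbb E[\xi_t^2]\le C$ for all $t$ and $n$. The differences $\xi_t-\mathbb E[\xi_t|\mathcal F_{t-1}]$ are centered and uncorrelated, so their average has variance at most $C/n$. Thus

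$$\frac1n\sum_t\xi_t\approx\frac1n\sum_t\mathbb E[\xi_t|\mathcal F_{t-1}].$$

We apply this to $\log\frac{p_t(X_t)}{P_X(X_t)}$, to $\log\frac{q_t(Y_t)}{P_Y(Y_t)}$, and to $\mathbb 1\{X_t=x\}$. The second moments are uniformly bounded, because $\mathbb E[\log^2p_t(X_t)]=\mathbb E\sum_xp_t(x)\log^2p_t(x)$ and $s\log^2s$ is bounded on $[0,1]$, and likewise for $q_t$. The three conditional means are

$$D(p_t\|P_X),\qquad D(p_tW\|P_Y)-D(p_tW\|q_t),\qquad p_t(x).$$

The first two sequences sum to $\imath(\mathsf M;X^n)$ and $\imath(\mathsf M;Y^n)$ by the chain rule. The average of the third tends to $P_X(x)$ in probability. Since $D(p_tW\|q_t)\ge0$, we obtain

$$\tfrac1n\imath(\mathsf M;X^n)\approx a,\qquad \tfrac1n\imath(\mathsf M;Y^n)\lesssim b,\qquad \bar p(x)\approx P_X(x)\ \text{ for all }x. \tag{5}$$

*Step 2: $b\lesssim\eta_1(a)$.* Let $\delta>0$. By (5), $\bar p\le(1+\delta)P_X$ entrywise with probability tending to one. Fix such a realization. Then $p_0=((1+\delta)P_X-\bar p)/\delta$ is a pmf. Define a single-letter chain $U\to X\to Y$, with $U\in\{0,1,\dots,n\}$ and channel $W$ from $X$ to $Y$, by

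$$P_U(0)=\frac\delta{1+\delta},\qquad P_U(t)=\frac1{n(1+\delta)}\ \ (t\ge1),\qquad P_{X|U=u}=p_u .$$

The $X$-marginal is exactly $P_X$. Since $D(p_0\|P_X)\le c$, we have $I(U;X)\le a+c\delta$. Also $I(U;Y)\ge b/(1+\delta)$. By Definition 2, the bound $\eta_1\le H(X)\le c$, and (1),

$$b\le(1+\delta)\,\eta_1(a+c\delta)\le\eta_1(a)+2c\delta .$$

*Step 3: $a\lesssim\ell$.* We always have $\imath(\mathsf M;X^n)\le\min\{nc,-\log P_{\mathsf M}(\mathsf M)\}$. So $\imath(\mathsf M;X^n)>n(\ell+\delta)$ forces both $\mathrm{len}(\mathsf M)<nc$ and $P_{\mathsf M}(\mathsf M)<2^{-\mathrm{len}(\mathsf M)-n\delta}$. There are $2^k$ strings of length $k$, so this event has probability at most $(nc+1)2^{-n\delta}\to0$. Now (5) gives $a\lesssim\ell$.

Combining the three steps with (1) gives $\frac1n\imath(\mathsf M;Y^n)\lesssim b\lesssim\eta_1(a)\lesssim\eta_1(\ell)$. ∎

### B. Constraints based on the two decisions

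Let $\epsilon_1,\epsilon_2<1$, and fix a sequence of codes achieving $(\theta_1,\theta_2)$. Let $A_i$ be the event that center $i$ outputs 0, and put

$$\imath_1=\imath(\mathsf M_1;Y^n),\qquad \imath_2=\imath(\mathsf M_2;Z^n),\qquad \ell_k=\mathrm{len}(\mathsf M_k)/n .$$

For any pair $(S,T)$ and any $h\ge0$, the definition of $\imath$ gives

$$\mathbb E\big[2^{-\imath(S;T)}h(S,T)\big]\le\sum_{s,t}P_S(s)P_T(t)h(s,t). \tag{6}$$

*The relay.* Under $\mathcal H=1$, the pair $(\mathsf M_1,Y^n)$ has law $P_{\mathsf M_1}P_Y^n$. Hence (6) gives

$$\mathbb E\big[\mathbb 1_{A_1}2^{-\imath_1}\big]\le\beta_{1,n}. \tag{7}$$

*The receiver.* Let $\gamma(\mathsf m)=P_Z^n\{z^n:g_2(\mathsf m,z^n)=0\}$. Then $\gamma(\mathsf M_2)$ is a function of $(\mathsf M_1,Y^n)$, is positive on $A_2$, and has mean $\beta_{2,n}$ under $\mathcal H=1$. Applying (6) to each link, with $0/0=0$, gives

$$\mathbb E\big[2^{-\imath_1}\gamma(\mathsf M_2)\big]\le\beta_{2,n},\qquad \mathbb E\big[2^{-\imath_2}\mathbb 1_{A_2}/\gamma(\mathsf M_2)\big]\le1 .$$

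By the Cauchy–Schwarz inequality,

$$\mathbb E\big[\mathbb 1_{A_2}2^{-(\imath_1+\imath_2)/2}\big]\le\sqrt{\beta_{2,n}} . \tag{8}$$

### C. Combining the constraints

Fix $0<\delta<1-\max\{\epsilon_1,\epsilon_2\}$. Markov's inequality turns (7) and (8) into

$$\begin{aligned}
\Pr[A_1,\ \imath_1\le n(\theta_1-\delta)]&\le2^{n(\theta_1-\delta)}\beta_{1,n}\to0,\\
\Pr[A_2,\ \imath_1+\imath_2\le n(\theta_2-\delta)]&\le\big(2^{n(\theta_2-\delta)}\beta_{2,n}\big)^{1/2}\to0 .
\end{aligned}$$

Under $\mathcal H=0$ we have both $\mathsf M_1\to X^n\to Y^n$ and $\mathsf M_2\to Y^n\to Z^n$. Lemma 2 therefore applies to each link, and $\imath_k\le n(\eta_k(\ell_k)+\delta)$ with probability tending to one. So, outside an event of vanishing probability, $A_i$ implies $G_i$, where

$$G_1=\{\eta_1(\ell_1)\ge\theta_1-3\delta\},\qquad G_2=\{\eta_1(\ell_1)+\eta_2(\ell_2)\ge\theta_2-3\delta\}.$$

Since $\Pr[A_i]=1-\alpha_{i,n}$, for large $n$ we have

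$$\Pr[G_i]\ge1-\epsilon_i-\delta,\qquad i=1,2. \tag{9}$$

The rate constraints give $\mathbb E[\ell_k|G_i]\le R_k/(1-\epsilon_i-\delta)$. Average the inequality defining $G_i$ over $G_i$, apply Jensen's inequality, and let $\delta\downarrow0$. This yields

$$\theta_1\le\eta_1\Big(\frac{R_1}{1-\epsilon_1}\Big),\qquad \theta_2\le\eta_1\Big(\frac{R_1}{1-\epsilon_2}\Big)+\eta_2\Big(\frac{R_2}{1-\epsilon_2}\Big).$$

These bounds pass to the closure $\mathcal E^*$. When $\epsilon_1=\epsilon_2=\epsilon$, choose $U_k$ attaining $\eta_k(R_k/(1-\epsilon))$ for $k=1,2$. Then all four inequalities of Theorem 1(a) hold. ∎

## Appendix C. Proof of Remark 3

Let $\epsilon_1\ne\epsilon_2$ be below one. Start from an achievable pair, and fix $\delta$ and $n$ as in (9). Adjoin an independent uniform random variable, so that events can be split in any proportion. Shrink each $G_i$ to have probability exactly $1-\epsilon_i-\delta$. Let $\rho$ be the least value of $\ell_1$ on $G_1$, so that $\eta_1(\rho)\ge\theta_1-3\delta$.

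Choose an event $G\supseteq G_1\cap G_2$ with $\Pr[G]=\Pr[G_1]$ that either contains $G_2$ or is contained in it. Put

$$\tilde\ell_1=\ell_1\mathbb 1_{G_2}+\rho\,\mathbb 1_{G\setminus(G_1\cap G_2)} .$$

The event in the last indicator has the same probability as $G_1\setminus G_2$, on which $\ell_1\ge\rho$. Hence $\mathbb E[\tilde\ell_1]\le\mathbb E[\ell_1]\le R_1$. Moreover, $\tilde\ell_1\ge\rho$ on $G$ and $\tilde\ell_1\ge\ell_1$ on $G_2$.

The events $G\cap G_2$ and $G\triangle G_2$ have probabilities $\pi_1-\delta$ and $\pi_2$. Let $(r_{1,1},r_{2,1})$ and $(r_{1,2},r_{2,2})$ be the respective conditional means of $(\tilde\ell_1,\ell_2)$ on them. These rates satisfy (3) with $\pi_1-\delta$ in place of $\pi_1$. By Jensen's inequality, they satisfy (4) with $\theta_i-3\delta$ in place of $\theta_i$.

The rates stay bounded as $\delta\downarrow0$, so any limit point satisfies (3) and (4) exactly. By the same compactness, the set of pairs described by (3)–(4) is closed, and so it contains $\mathcal E^*$. Choosing auxiliaries that attain each $\eta_k(r_{k,j})$ gives the inequalities in (b) or (c). ∎
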